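\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{corollary}{\textbf{Corollary}}[theorem]
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{definition}{\textbf{Definition}}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Shallow Neural Network Needs $\Theta(\epsilon^{-1}\log^2(1/\delta))$ Neurons to Reproduce Labels Separable by Two Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Min and Chung showed that two sigmoid layers reproduce, within error $\epsilon$, the labels of any distribution that is separable with $\delta$-margin by several projections. The size of their network depends on neither $\epsilon$ nor $\delta$. This paper determines the cost of removing one of the two layers. For one-hot labels that depend on two independent projections, the least width of a single hidden layer is $\Theta(\epsilon^{-1}\log^2(1/\delta))$, for $\epsilon$ between a small power of $\delta$ and a small constant. The lower bound allows arbitrary weights and a different continuous activation in every neuron. The activation $\log(1+t^2)$ attains it, and the sigmoid attains it up to a factor $\log^*(1/\delta)$. When $r$ projections interact and $r$ is even, the least width for small margins is $\Theta(\epsilon^{-1}\log^r(1/\delta))$. The main tool is a measure of norm $O(N)$ that annihilates $N$ ridge functions, however their directions cluster.
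\end{abstract}

\section{Introduction}

A designer of a neural network has to decide whether a layer can be traded for more neurons. Universal approximation says that the trade is possible, but not what it costs. We compute the cost for a simple class of data.

Min and Chung \cite{MC} study distributions whose labels are constant on the cells of a grid cut out by $n$ projections, with an empty margin $\delta$ around each boundary. For one projection, they saturate one sigmoid layer to bring the output within $\epsilon$ of the encoded label. For several projections they use four layers, two of which are sigmoid layers. In both networks, $\epsilon$ and $\delta$ affect the scale of the weights and not the number of neurons. We ask whether the second sigmoid layer is necessary for this property, and how the width depends on $\epsilon$ and $\delta$ without it.

The second layer is not necessary if the correct class only has to receive the largest output. It is necessary for $\epsilon$-accuracy as soon as two independent projections interact. For pairwise interactions we construct one hidden layer of width $O(\epsilon^{-1}\log^2(1/\delta))$ (Sec.~\ref{sec:up}), and we prove that no activations or weights do better (Sec.~\ref{sec:low}). Thus, although the target is locally constant, the best error decreases only like the inverse of the width until the width reaches a power of $1/\delta$. We then extend the result to interactions of any even order (Sec.~\ref{sec:ext}).

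The difficulty in the lower bound is cancellation. Nearly parallel neurons may carry enormous weights of opposite signs, and nothing bounds the network inside the margins. We therefore never estimate a single neuron. From the directions of the neurons alone, we build a signed measure that annihilates the network and correlates with the labels. Each direction adds only a constant to its norm, and a Remez-type inequality controls the part of the measure that falls in the margins.

\subsection{Prior Work}

One hidden layer of threshold units cannot realize certain polyhedral dichotomies \cite{BKP} or provide localized approximation \cite{CLM94}. Sigmoids can be stronger: a bounded number of them computes the XOR of two majorities, which a bounded number of threshold units in one hidden layer cannot do \cite{MSS}. For arbitrary activations, the closest work we know is that of Chui, Li and Mhaskar \cite{CLM96}. They show that requiring localization costs more than a logarithmic factor in the mean approximation of a smoothness class. The sharp rates of \cite{Mai} also concern the worst function in a smoothness class.

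Depth separations such as \cite{ES,SRV,ZR} let the dimension grow. In particular, Zhu and Ren \cite{ZR} treat the parity of signs at a fixed margin for ReLU networks with unrestricted weights, and another target for arbitrary ridge sums. Here the dimension and the target are fixed, and we obtain matching bounds in both margin and accuracy.

We borrow several ideas. That a windowed ridge sum has its spectrum near a union of lines is the starting point of Eldan and Shamir \cite{ES}. Annihilating $N$ ridge functions by $N$ successive differences is classical \cite{Pin}, but that measure has norm up to $2^N$. Our geometric choice of slopes follows Newman's rational approximation \cite{New}, and our sigmoid construction uses Frolov's lattice quadrature \cite{Fro}.

\section{Network Construction for Pairwise Interactions}\label{sec:up}

We first restate the separability condition of \cite{MC}, keeping the geometry apart from the margin.

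\begin{definition}
A \emph{layout} consists of unit vectors $a_1,\dots,a_n\in\R^d$, boundaries $b_{s,1}<\dots<b_{s,k_s+1}$ for $s\in[1:n]$, labels $y_\bi\in[1:c]$ for $\bi\in\prod_s[1:k_s]$, and an injective encoding $f:[1:c]\to\R^m$. Its cells are
\[
\mathcal X_\bi=\{x\in\R^d: b_{s,i_s}+\delta<a_s^Tx<b_{s,i_s+1}-\delta\text{ for all }s\}.
\]
A distribution $D$ is \emph{separable with $\delta$-margin} by the layout if, almost surely, $x$ lies in some $\mathcal X_\bi$ and $y=y_\bi$.
\end{definition}

A 2-layer network of width $N$ is a function $g(x)=v_0+\sum_{l=1}^N v_l\phi_l(w_l^Tx+t_l)$, where $v_l\in\R^m$ and the activations $\phi_l:\R\to\R$ are continuous. It is \emph{$\epsilon$-accurate} if it meets the guarantee of \cite{MC},
\[
\mathbb P_{(x,y)\sim D}\Big(\max_j|g_j(x)-f_j(y)|>\epsilon\Big)=0,
\]
for every such $D$. This means that the error is at most $\epsilon$ throughout the cells. By continuity, it suffices to require the guarantee for one $D$ with positive density on the cells. Let $N(\epsilon,\delta)$ be the least width of an $\epsilon$-accurate network, and let $N_\rho(\epsilon,\delta)$ be the least width when every activation is the sigmoid $\rho(t)=1/(1+e^{-t})$.

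Throughout, $L=\log(1/\delta)$, and $\log^*$ is the iterated logarithm. The letters $C$ and $\kappa$ denote large and small positive constants. They, and the meaning of ``small $\delta$,'' depend only on the layout.

\begin{definition}
Let $Y(\bi)=f(y_\bi)$ and $\Delta_sY(\bi)=Y(\bi+e_s)-Y(\bi)$. The \emph{order} of a layout is the largest size of a set $I\subset[1:n]$ for which $(\prod_{s\in I}\Delta_s)Y$ is not identically zero. A constant $Y$ has order $0$.
\end{definition}

If the order is at most 1, then $Y$ is a sum of functions of single indices. Adding the one-projection networks of \cite{MC} gives $N_\rho\le\sum_sk_s$. For one-hot encoding, this happens only when the label depends on at most one index. Indeed, a $\{0,1\}$-valued sum of this kind depends on at most one index, and two classes that depend on different indices would overlap.

For order $r$, telescoping in each index writes $Y$ as a linear combination of products of at most $r$ indicators $\mathbf 1[i_s\ge l]$. On the cells, this indicator equals $(1+\sgn(a_s^Tx-b_{s,l}))/2$. For upper bounds it therefore suffices to approximate
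\begin{equation}\label{eq:chi}
\chi(x)=\prod_{k=1}^r\sgn x_k\qquad\text{on}\qquad \Omega_\delta=\{x\in\R^r:\delta\le|x_k|\le1\text{ for all }k\}.
\end{equation}
Shorter products are obtained by setting variables to 1. The reduction changes the width, $\epsilon$ and $\delta$ by constant factors.

\begin{theorem}\label{thm:up}
{\it Let the layout have order 2, let $\delta$ be small, and let $\delta\le\epsilon\le1/2$. There is an $\epsilon$-accurate 2-layer network
\begin{enumerate}
\item[(i)] of width $O(\epsilon^{-1}L^2)$ with the activation $\phi(t)=\log(1+t^2)$;
\item[(ii)] of width $O(\epsilon^{-1}L^2\log^*(1/\delta))$ with the sigmoid.
\end{enumerate}}
\end{theorem}
\begin{IEEEproof}
(i) For a step $h\le 1$, let
\[
F(x)=\frac{2h}{\pi^2}\sum_{|jh|\le2L}\left[\phi\Big(\frac{x_1e^{jh}+x_2e^{-jh}}{\delta^3}\Big)-\phi\Big(\frac{x_1e^{jh}-x_2e^{-jh}}{\delta^3}\Big)\right].
\]
This function is odd in each variable, so we may assume $x\in[\delta,1]^2$. Put $t_0=\frac12\log(x_1/x_2)$ and $\gamma=\delta^3/(2\sqrt{x_1x_2})$. Then $|t_0|\le L/2$ and $\delta^3/2\le\gamma\le\delta^2/2$. The $j$-th bracket equals $G_\gamma(jh+t_0)$, where
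\[
G_\gamma(t)=\log\frac{\gamma^2+\cosh^2t}{\gamma^2+\sinh^2t}=\log\Big(1+\frac1{\gamma^2+\sinh^2t}\Big).
\]
We have $\int G_0=\pi^2/2$ and $0\le G_0-G_\gamma\le\log(1+\gamma^2/t^2)$, whose integral is $2\pi\gamma$. Since $G_\gamma$ is positive and unimodal, its full Riemann sum differs from its integral by at most $2hG_\gamma(0)=O(hL)$. The omitted terms contribute $O(\delta^2)$, because $G_\gamma\le1/\sinh^2t$. Hence $|F-1|=O(hL+\delta^2)$, and we take $h=\kappa\epsilon/L$.

(ii) The function $\phi$ varies on all scales, whereas a sigmoid varies on one. We therefore assign both a slope and a scale to each neuron, using a lattice in which no two points nearly share a slope. The full proof is in the Appendix.
\end{IEEEproof}

\subsection{Classification by the Largest Output}

The cost above belongs to accuracy and not to classification. For every layout, one sigmoid layer of width $K=\prod_sk_s$ classifies perfectly. This follows from the standard lifting of a hyperplane arrangement to a maximum of affine functions.

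Let $p_\bi(x)=\sum_s\sum_{l=2}^{i_s}(a_s^Tx-b_{s,l})-C$, with $C$ so large that every $p_\bi$ is negative on all cells. On $\mathcal X_\bi$ we have $p_\bi\ge p_{\mathbf j}+\delta$ for $\mathbf j\ne\bi$. Let the output for a class be the sum of $\rho(\lambda p_{\mathbf j}(x))$ over its cells. Since $e^t/2\le\rho(t)\le e^t$ for $t\le0$, the correct output is the largest once $\lambda>\log(2K)/\delta$. These outputs are far from the one-hot vectors. The next section shows that this cannot be repaired at bounded width.

\section{Lower Bound for Arbitrary Activations and Weights}\label{sec:low}

We first work with \eqref{eq:chi} for a fixed $r\ge2$. In the four lemmas below, constants depend only on $r$, and $Q$ is a sufficiently large integer.

For a finite set $S$ of unit vectors in $\R^r$, let $\cR(S)$ be the space of sums $\sum_{\omega\in S}F_\omega(\omega^Tx)$ with continuous $F_\omega$. For a signed measure $\nu$, write $\|\nu\|$ for its total variation, $\tau_h\nu$ for its translate by $h$, and
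\[
\nu(F)=\int F\,d\nu,\qquad T_\nu F(x)=\int F(x+y)\,d\nu(y).
\]
For compactly supported measures, $T_\nu T_{\nu'}=T_{\nu*\nu'}$, and $T_\nu$ preserves every $\cR(S)$. Let $\iota$ be the unit mass at the origin and $B(\ell)$ the closed ball of radius $\ell$ about the origin. The sine of the angle between two lines, written $\sin(\omega,\omega')$, is a metric on lines.

\begin{lemma}\label{lem:ann}
{\it Let $|S|\le Q$ and $\ell>0$. There is a measure $A$ supported in $B(\ell)$ such that $T_AF=0$ for all $F\in\cR(S)$ and
\[
A=\iota-\sum_{\omega\in S}\nu_\omega+E,\qquad\|E\|\le e^{-Q},\qquad\|\nu_\omega\|\le C,\qquad
\|\tau_h\nu_\omega-\nu_\omega\|\le \frac{CQ^4|h|}{\ell}\ \text{ for }h\perp\omega.
\]}
\end{lemma}

The proof is in the Appendix. It covers the lines $\R\omega$ by tubes in the Fourier domain and opens each tube only where its line leaves the earlier tubes. With a suitable ordering, each tube then meets a bounded number of earlier ones.

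If $\sin(\omega,e_k)\ge\eta$, there is an $h\perp\omega$ with $h_k=2w$ and $|h|\le2w/\eta$. Comparing the masses that $|\nu_\omega|$ and $\tau_h|\nu_\omega|$ give to a halfspace $\{x_k\le t'\}$ yields
\begin{equation}\label{eq:slab}
|\nu_\omega|(\{|x_k-t|\le w\})\le CQ^4w/(\eta\ell)\qquad\text{for all }t\in\R,\ w>0.
\end{equation}
This gives a Remez-type inequality: a ridge sum with no direction near an axis cannot be very large only in the margins.

\begin{lemma}\label{lem:remez}
{\it Let $|S|\le Q$, $I\subset[1:r]$ and $0<\eta\le1$. Suppose that $\sin(\omega,e_k)\ge\eta$ for all $\omega\in S$ and $k\in I$. Then, for all $F\in\cR(S)$, $x^0\in\R^r$ and $\ell>0$,
\[
|F(x^0)|\le Q^{2r}\max\big\{|F(x)|:\ |x-x^0|\le\ell,\ \ |x_k|\ge(\eta Q^{-8})^r\ell\text{ for all }k\in I\big\}.
\]}
\end{lemma}
\begin{IEEEproof}
Consider first one $k\in I$. Let $w=\eta\ell Q^{-7}$, and let $W$ be the maximum of $|F|$ on $\{|x-x^0|\le\ell,\ |x_k|\ge w\}$. We show that $|F(x^0)|\le Q^2W$. Put $\Phi(t)=\max_{|x-x^0|\le t}|F(x)|$.

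For each $\omega\in S$, choose $h_\omega\perp\omega$ with $k$-th coordinate $2w$ and length at most $2w/\eta$. The iterated difference of $F$ with these steps vanishes. If $|x_k|<w$, this expresses $F(x)$ as a signed sum of fewer than $2^Q$ values outside the slab, all within distance $\ell/2$ of $x$. Thus $\Phi(\ell/2)\le2^QW$.

Next take $A$ from Lemma~\ref{lem:ann} with radius $\ell/(2Q)$. Then $F=T_{\iota-A}F$ and $\|\iota-A\|\le CQ$. By \eqref{eq:slab}, the measure $|\iota-A|$ gives mass at most $C/Q+e^{-Q}\le1/2$ to each translate of the slab. Therefore
\[
\Phi(t)\le CQW+\tfrac12\Phi\big(t+\ell/(2Q)\big)\qquad(0\le t\le\ell/2).
\]
After $Q$ iterations, $\Phi(0)\le2CQW+W\le Q^2W$.

Apply this bound to the coordinates in $I$ in turn. Use radius $\ell/2$ first, and thereafter a quarter of the preceding value of $w$. The total displacement is at most $\ell$. A coordinate that has been moved to absolute value at least $w$ stays at least $w/2$, and $w/2\ge(\eta Q^{-7}/4)^r\ell$ at every stage.
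\end{IEEEproof}

We next need a measure that correlates strongly with $\chi$ and has small projections. The Poisson kernel $P_\alpha(t)=\frac{\alpha}{\pi(t^2+\alpha^2)}$ and its conjugate $\tilde P_\alpha(t)=\frac{t}{\pi(t^2+\alpha^2)}$ have Fourier transforms $e^{-\alpha|\xi|}$ and $-i\sgn(\xi)e^{-\alpha|\xi|}$. For $0<\alpha<\beta$, the odd function $\varphi=\tilde P_\alpha-\tilde P_\beta$ has the sign of $t$, and
\begin{equation}\label{eq:phi}
\Lambda:=\|\varphi\|_1=\frac2\pi\log\frac\beta\alpha,\qquad|\varphi(t)|\le\min\Big\{\frac1\alpha,\frac1{|t|},\frac{\beta^2}{|t|^3}\Big\}.
\end{equation}
Let $\mu_0$ have density $\prod_{k=1}^r\varphi(x_k)$, so that $\mu_0(\chi)=\|\mu_0\|=\Lambda^r$. Let $\pi_\omega\mu_0$ be its image under $x\mapsto\omega^Tx$.

\begin{lemma}\label{lem:proj}
{\it For every $\omega$, we have $\|\pi_\omega\mu_0\|\le2^r\Lambda^{r\bmod2}$. If $|\omega_k|\le\theta|\omega_l|$ for some $k\ne l$, then $\|\pi_\omega\mu_0\|\le4\theta(\beta/\alpha)\Lambda^{r-2}$.}
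\end{lemma}
\begin{IEEEproof}
The projection is the convolution of the images of $\varphi$ under the maps $t\mapsto\omega_kt$. It vanishes if some $\omega_k=0$. Otherwise put $u=|\omega_l|$ and $v=|\omega_k|$. Multiplying Fourier transforms shows that the convolution of these two factors is
\[
\pm\big[(P_{\alpha u+\alpha v}-P_{\alpha u+\beta v})-(P_{\beta u+\alpha v}-P_{\beta u+\beta v})\big].
\]
Its norm is at most 4, and pairing the coordinates gives the first bound. For $a\le b$ we have $P_b\ge(a/b)P_a$, and so $\|P_a-P_b\|_1\le2(b-a)/a$. This gives the second bound.
\end{IEEEproof}

\begin{lemma}\label{lem:core}
{\it There is a constant $C_r$ with the following property. Let $\delta\le Q^{-C_r}$ and $|S|\le Q$. If some $F\in\cR(S)$ satisfies $|F-\chi|\le\epsilon\le1/2$ on $\Omega_\delta$, then $|S|\ge\kappa\,\epsilon^{-1}(\log Q)^{2\lfloor r/2\rfloor}$.}
\end{lemma}
\begin{IEEEproof}
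Let $q=Q^{-p}$, where the integer $p>10r$ is fixed at the end in terms of $r$. The notation $O^*(\cdot)$ hides a factor $Q^C$ with $C$ \emph{independent of $p$}. Set
\[
\eta=q^{r+5},\qquad \ell_i=q^{i-1}(\eta q)^r\quad(i\ge1),\qquad X=\ell_{r+3},\quad\beta=\ell_{r+4},\quad\alpha=\beta/Q,\quad\delta'=\ell_{r+5}.
\]
Then $\eta\ell_1=q\delta'$ and $\Lambda=(2/\pi)\log Q$. Choose $C_r$ so that $\delta\le\delta'/2$.

Let $\mu$ be the restriction of $\mu_0$ to $[-X,X]^r$. It has total mass zero, and $\|\mu-\mu_0\|=O^*(q)$ by \eqref{eq:phi}. Suppose that a measure $\nu$ satisfies $\|\nu\|\le C$ and $\|\tau_h\nu-\nu\|=O^*(|h|/\ell_{r+1})$ for $h\perp\omega$. Replacing $x$ by $(\omega^Tx)\omega$ in $\nu*\mu=\int\tau_x\nu\,d\mu(x)$ gives
\begin{equation}\label{eq:key}
\|\nu*\mu\|\le C\|\pi_\omega\mu_0\|+O^*(q).
\end{equation}

\emph{Step 1: Directions near an axis.} For $i\in[1:r]$, let
\[
S_i=\{\omega\in S:|\omega_k|\le\eta|\omega_i|\text{ for all }k\ne i\},
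\]
and let $S_0$ contain the other directions. We construct a measure $R_i$ such that $T_{R_i}$ is the identity on $\cR(S_i)$,
\begin{equation}\label{eq:Rnorm}
\|R_i\|=O^*(1),\qquad\|R_i*\mu\|=O^*(q),
\end{equation}
and every point of its support satisfies
\begin{equation}\label{eq:Rsupp}
|x_i|\le2\eta\ell_i,\qquad Q^{-10r}\ell_i\le|x_k|\le2\ell_i\quad(k\ne i).
\end{equation}

Use the coordinates $z_i=x_i/\eta$ and $z_k=x_k$ for $k\ne i$. In these coordinates, each direction of $S_i$ has sine at least $1/2$ with each $e_k$, $k\ne i$. By Lemma~\ref{lem:remez}, evaluation at $0$ is a functional of norm at most $Q^{2r}$ on the restrictions of $\cR(S_i)$ to the compact set
\[
\{|z|\le\ell_i,\ |z_k|\ge Q^{-9r}\ell_i\text{ for }k\ne i\}.
\]
The Hahn--Banach and Riesz theorems represent it by a measure $R'$ on this set with $\|R'\|\le Q^{2r}$. Since $\cR(S_i)$ is translation invariant, $T_{R'}$ is the identity on it. Still in the $z$-coordinates, take $A$ from Lemma~\ref{lem:ann} for $S_i$ with radius $\ell_{r+1}$. Let $R_i$ be $R'*(\iota-A)$, carried back to the $x$-coordinates.

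Only the second bound in \eqref{eq:Rnorm} needs further proof. If $h\perp\omega\in S_i$, then $|h_i|\le\eta\sum_{k\ne i}|h_k|$, so $h$ has length at most $C|h|$ in the $z$-coordinates. Hence \eqref{eq:key} applies to each piece $\nu_\omega$ of $\iota-A$. Lemma~\ref{lem:proj} with $\theta=\eta$ gives $\|\nu_\omega*\mu\|=O^*(q)$, and summing proves the bound.

\emph{Step 2: A ridge sum that is bounded in the margins.} Let
\[
H=T_{(\iota-R_1)*\cdots*(\iota-R_r)}F\in\cR(S_0).
\]
Since $|F|\le2$ on $\Omega_\delta$, we have $|H(x)|=O^*(1)$ whenever $3r\ell_1\le|x_k|\le1/2$ for all $k$. Every $\omega\in S_0$ has $\sin(\omega,e_k)\ge\eta/2$ for all $k$, and $(\eta Q^{-8}/2)^r/4\ge3r\ell_1$. Lemma~\ref{lem:remez} with radius $1/4$ therefore gives $|H|=O^*(1)$ on all of $B(1/4)$.

\emph{Step 3: Testing the network.} Now take $A=\iota-\sum_{\omega\in S_0}\nu_\omega+E$ from Lemma~\ref{lem:ann} for $S_0$ with radius $\ell_{r+1}$. The measure $\lambda=A*\mu$ is supported in $B(2\ell_{r+1})$ and satisfies $\lambda(H)=0$. Let $\lambda'$ be its restriction to $\Omega_{\delta'}$. By \eqref{eq:phi},
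\[
\|\lambda-\lambda'\|\le r\|A\|\Lambda^{r-1}\cdot2\delta'/\alpha=O^*(q).
\]
Write $R_I$ for the convolution of the $R_i$ with $i\in I$. By Step 2,
\begin{equation}\label{eq:expand}
\lambda'(F)+\sum_{I\ne\emptyset}(-1)^{|I|}(R_I*\lambda')(F)=\lambda'(H)=O^*(q).
\end{equation}
For $I\neq\emptyset$, \eqref{eq:Rnorm} gives
\[
\|R_I*\lambda'\|\le\|A\|\,\|R_I*\mu\|+\|R_I\|\,\|\lambda-\lambda'\|=O^*(q).
\]

We check that $R_I*\lambda'$ is supported in $\Omega_\delta$. All coordinates on its support are less than 1 in absolute value. Fix a coordinate $k$. If $I=\{k\}$, then $|x_k|\ge\delta'-2\eta\ell_1\ge\delta$. Otherwise let $i$ be the least element of $I\setminus\{k\}$. By \eqref{eq:Rsupp}, the contribution of $R_i$ to $x_k$ has absolute value at least $Q^{-10r}\ell_i$. All other contributions total at most $2(r+1)q\ell_i$. So again $|x_k|\ge\delta$.

The sum in \eqref{eq:expand} is thus $O^*(q)$, and so is $\lambda'(F)$. Since $|F-\chi|\le\epsilon$ on the support of $\lambda'$,
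\begin{equation}\label{eq:test}
|\lambda(\chi)|\le\epsilon\|\lambda\|+O^*(q).
\end{equation}

\emph{Step 4: The two sides of \eqref{eq:test}.} By \eqref{eq:key} and Lemma~\ref{lem:proj},
\[
\|\lambda\|\le\Lambda^r+C|S|\Lambda^{r\bmod2}+O^*(q).
\]
We claim that $(\nu_\omega*\mu)(\chi)=O^*(q)$ for each $\omega\in S_0$. If $|\omega_k|\le q|\omega_l|$ for some $k\ne l$, this also follows from \eqref{eq:key} and Lemma~\ref{lem:proj}. Otherwise $\sin(\omega,e_k)\ge q/2$ for all $k$. Because $\mu$ has mass zero, $T_\mu\chi(y)$ vanishes unless some $|y_k|\le X$. By \eqref{eq:slab}, these slabs have $|\nu_\omega|$-mass $O^*(X/(q\ell_{r+1}))=O^*(q)$. This proves the claim.

Hence $\lambda(\chi)=\Lambda^r+O^*(q)$, and \eqref{eq:test} becomes
\[
(1-\epsilon)\Lambda^r\le C\epsilon|S|\Lambda^{r\bmod2}+O^*(q).
\]
Fix $p$ so that the last term is at most 1. The lemma follows for large $Q$.
\end{IEEEproof}

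\begin{theorem}\label{thm:low}
{\it Let the layout have linearly independent projection vectors and order $r\ge2$. There is a $\kappa>0$ such that, for small $\delta$ and $\delta^\kappa\le\epsilon\le\kappa$,
\[
N(\epsilon,\delta)\ge\kappa\,\epsilon^{-1}\log^{2\lfloor r/2\rfloor}(1/\delta).
\]}
\end{theorem}
\begin{IEEEproof}
After renumbering, $V=\Delta_1\cdots\Delta_rY_j(\bi)\ne0$ for some cell $\bi$ and output coordinate $j$. Let $\zeta$ be one third of the shortest distance between consecutive boundaries. By independence, there is an affine map $z\mapsto x(z)$ on $\R^r$ such that $a_s^Tx(z)=b_{s,i_s+1}+\zeta z_s$ for $s\le r$, and $a_s^Tx(z)$ is the midpoint of the $i_s$-th interval for $s>r$. For an $\epsilon$-accurate network $g$ of width $N$, put
\[
F(z)=V^{-1}\sum_{\sigma\in\{\pm1\}^r}\chi(\sigma)\,g_j\big(x(\sigma_1z_1,\dots,\sigma_rz_r)\big).
\]
This is a sum of at most $2^rN$ ridge functions, and $|F-\chi|\le2^r\epsilon/|V|\le 1/2$ on $\Omega_{2\delta/\zeta}$. Take $Q=\lfloor(2\delta/\zeta)^{-1/C_r}\rfloor$. If $2^rN\le Q$, apply Lemma~\ref{lem:core}. Otherwise $2^rN>Q\ge\epsilon^{-1}L^r$, provided $\kappa<1/C_r$ and $\delta$ is small.
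\end{IEEEproof}

Together with Thm.~\ref{thm:up}, this answers our question.

\begin{corollary}\label{cor:main}
{\it Let the layout have linearly independent projection vectors and order 2. This includes every one-hot layout with two such vectors whose label depends on both. For small $\delta$ and $\delta^\kappa\le\epsilon\le\kappa$,
\[
N(\epsilon,\delta)=\Theta\big(\epsilon^{-1}\log^2(1/\delta)\big),\qquad N(\epsilon,\delta)\le N_\rho(\epsilon,\delta)\le C\log^*(1/\delta)\,N(\epsilon,\delta).
\]}
\end{corollary}

Some lower limit on $\epsilon$ is necessary. The sign function on $\delta\le|t|\le1$ is approximated within $\epsilon$ by a polynomial of degree $O(\delta^{-1}\log(1/\epsilon))$, and a bivariate polynomial of degree $k$ is a sum of $k+1$ ridge functions \cite{Pin}. So $N(\epsilon,\delta)=O(\delta^{-1}\log(1/\epsilon))$ for order 2.

\section{Extension to Higher-Order Interactions}\label{sec:ext}

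Thm.~\ref{thm:low} is also sharp for every even order when the margin is small compared with the accuracy. We use the same activation as before, now with random directions.

\begin{theorem}\label{thm:even}
{\it Let the layout have even order $r\ge2$, let $\delta$ be small, and let $L^{-1/2}\le\epsilon\le1/2$. There is an $\epsilon$-accurate 2-layer network of width $O(\epsilon^{-1}L^r)$ with the activation $\log(1+t^2)$.}
\end{theorem}

The proof is in the Appendix. The measure of Lemma~\ref{lem:proj}, placed on the weights instead of the inputs, represents $\chi$ as an average of neurons. We sample this average and show that every input is very close to the central hyperplanes of only a bounded number of neurons.

\begin{corollary}
{\it For linearly independent projection vectors, even order $r\geq 2$, small $\delta$ and $L^{-1/2}\le\epsilon\le\kappa$, we have $N(\epsilon,\delta)=\Theta(\epsilon^{-1}\log^r(1/\delta))$.}
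\end{corollary}

\section{Conclusion}

For independent projections, one hidden layer reproduces the labels with a size independent of margin and accuracy exactly when the encoded label is additive in the projections. A pairwise interaction costs width $\Theta(\epsilon^{-1}\log^2(1/\delta))$ under the best activations and weights, and the second sigmoid layer of \cite{MC} removes this cost. Three questions remain open here: whether the sigmoid needs the factor $\log^*(1/\delta)$, the exact width for odd orders $r\ge3$, and the exact width for $\epsilon$ below the stated ranges.

\appendix

\section*{Proof of Lemma~\ref{lem:ann}}

Fix an even cutoff $\psi:\R^r\to[0,1]$ in the Gevrey class of order $3/2$, equal to 1 for $|\xi|\le1$ and to 0 for $|\xi|\ge2$. Its inverse Fourier transform is a real Schwartz function of size $O(e^{-\kappa|x|^{2/3}})$. It therefore has finite norm $\|\nu\|_*=\int e^{\sqrt{|x|}}d|\nu|$. This norm is submultiplicative under convolution and does not increase under orthogonal projections or contractions of $\R^r$.

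For empty $S$, take $A=\iota$. Otherwise we may assume that the directions span distinct lines. Order them as $\omega_1,\dots,\omega_N$ by the farthest-point rule \cite{Gon}: each is as far as possible from those already chosen. For $j\ge2$, put $\gamma_j=\min_{i<j}\sin(\omega_i,\omega_j)\le1$. The sequence $\gamma_j$ is nonincreasing. The first $j-1$ directions are $\gamma_j$-separated, and every direction is within $\gamma_j$ of one of them. With $\Pi_j$ the projection onto $\omega_j^\perp$, define
\[
u_1(\xi)=\psi(\Pi_1\xi/4),\qquad u_j(\xi)=\psi(\Pi_j\xi/4)\big(1-\psi(\gamma_j\xi)\big)\quad(j\ge2).
\]
Each $u_j$ is the Fourier transform of a measure with $\|\cdot\|_*\le C$. Define $\nu_j$ and $A_0$ by
\[
\hat\nu_j=u_j\prod_{i<j}(1-u_i),\qquad A_0=\iota-\sum_j\nu_j,\qquad\text{so that}\qquad\hat A_0=\prod_j(1-u_j).
\]

\emph{Norms.} Suppose that $i<j$ and $u_i(\xi)u_j(\xi)\ne0$. Then $|\xi|\ge1/\gamma_j$, and $\xi$ is within distance 8 of both lines. Hence $\sin(\omega_i,\omega_j)\le16\gamma_j$. By separation, at most $C$ indices $i<j$ have this property. The other factors can be deleted from $\hat\nu_j$, which gives $\|\nu_j\|_*\le C$. Moreover, $\hat\nu_j$ contains the factor $\psi(\Pi_j\xi/4)$, the transform of the projection of a fixed Schwartz density onto $\omega_j^\perp$. Thus $\|\tau_h\nu_j-\nu_j\|\le C|h|$ for $h\perp\omega_j$.

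\emph{Vanishing on tubes.} Let $|\Pi_j\xi|\le2$. Let $J\ge 2$ be the largest index with $\gamma_J|\xi|\ge2$, and let $J=1$ if there is none. Some $i\le J$ satisfies $|\xi|\sin(\omega_i,\omega_j)\le2$: take $i=j$ if $j\le J$, and use $\gamma_{J+1}|\xi|<2$ otherwise. Then $|\Pi_i\xi|\le4$, and so $u_i(\xi)=1$ and $\hat A_0(\xi)=0$.

Let $\theta_j$ be the measure with transform $\psi(\Pi_j\xi)$. It has mass 1, is supported on $\omega_j^\perp$, and satisfies $\|\theta_j\|_*\le C$. We have just shown that $A_0*\theta_j=0$. Therefore
\[
A_0=A_0*(\iota-\theta_1)*\cdots*(\iota-\theta_N).
\]

\emph{Truncation.} Let $A_0'$ be the restriction of $A_0$ to $B(Q^3)$. Let $\theta_j'$ be the restriction of $\theta_j$ to $B(Q^3)$, plus the multiple of $\iota$ that restores mass 1. Put
\[
A=A_0'*(\iota-\theta_1')*\cdots*(\iota-\theta_N').
\]
The factor $\iota-\theta_j'$ annihilates every ridge function with direction $\omega_j$ exactly. Each truncation changes its factor by at most $CQe^{-Q^{3/2}}$ in norm. Hence $\|A-A_0\|\le C^Qe^{-Q^{3/2}}\le e^{-Q}$ for large $Q$. Finally, $A$ is supported in $B(2Q^4)$, and dilating all measures by $\ell/(2Q^4)$ proves the lemma. \hfill\IEEEQED

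\section*{Proof of Theorem~\ref{thm:up}(ii)}

The function $\Psi(t)=\rho(t+1)-\rho(t-1)$ is even, positive and decreasing in $|t|$. It and its derivatives are $O(e^{-|t|})$. Let $K(z_1,z_2)=\Psi(z_1-z_2)-\Psi(z_1+z_2)$, which uses four sigmoids and is odd in each variable. Put
\[
G(u,t)=K(e^{u+t},e^{u-t})=\Psi(2e^u\sinh t)-\Psi(2e^u\cosh t)\ge0.
\]
Frullani's integral gives $\int G\,du=\Psi(0)\log|\coth t|$, and so $I:=\iint G=\Psi(0)\pi^2/4$. For $i+j\le4$,
\begin{equation}\label{eq:der}
|\partial_u^i\partial_t^jG|\le Ce^{u-|t|}\quad(u\le1),\qquad|\partial_u^i\partial_t^jG|\le Ce^{ju}\exp(-e^u|t|)\quad(u\ge-1).
\end{equation}
For the first bound, assume $t\ge0$ and apply the operators $z_1\partial_1\pm z_2\partial_2$ to $K=-\int_{-z_2}^{z_2}\Psi'(z_1+v)\,dv$. Here $z_2\le e$, and the decay of $\Psi$ absorbs the powers of $z_1$. For the second bound, each of the two arguments $v$ of $\Psi$ satisfies $|v|\ge2e^u|t|$ and $|\partial_u^i\partial_t^jv|\le Ce^{ju}(1+|v|)$.

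Let $2\le M\le\delta^{-2}$ and
\[
\Gamma=8^{-1/4}M^{-1/2}\{(a+b\sqrt2,\ a-b\sqrt2):a,b\in\mathbb Z\}.
\]
This lattice has density $M$, and its nonzero points satisfy $|ut|\ge1/(\sqrt8M)$. Its dual is $M\Gamma$ rotated by a right angle, so nonzero dual points satisfy $|\xi_1\xi_2|\ge M/\sqrt8$. Define
\[
F(x)=\frac1{MI}\sum_{(u,t)\in\Gamma\cap[-4L,4L]^2}K(x_1e^{u+t},x_2e^{u-t}).
\]
A unit square contains $O(M)$ lattice points, so the width is $O(ML^2)$. By oddness, assume $x\in[\delta,1]^2$. Then $MI\,F(x)$ is the sum of $G$ over $\Gamma'\cap U$, where $\Gamma'$ is a translate of $\Gamma$ and $U$ is a square with $[-3L,3L]^2\subset U\subset\{u\le4L\}$.

\emph{Wide neurons.} Write $G=\sum_{l\in\mathbb Z}G_l$ with $G_l=G\,w(u-l)$, where the translates of a smooth $w\ge0$ supported in $[-1,1]$ sum to 1. By \eqref{eq:der},
\[
|\hat G_l(\xi)|\le Ce^{-l}|(\xi_1,e^{-l}\xi_2)|^{-4}\quad(l\ge0),\qquad|\hat G_l(\xi)|\le Ce^l|\xi|^{-4}\quad(l<0).
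\]
For a planar lattice with shortest vector of length $v$, the sum of $|\xi|^{-4}$ over nonzero points is $O(v^{-4})$. The dual lattice has $v^2\ge\kappa M$, and its image under $\xi\mapsto(\xi_1,e^{-l}\xi_2)$ has $v^2\ge\kappa Me^{-l}$. Poisson summation therefore gives, for every $l$,
\[
\Big|\sum_{\Gamma'}G_l-M\iint G_l\Big|\le Ce^l/M.
\]
Let $l_0=\lceil\log M\rceil$ and $G_-=\sum_{l\le l_0}G_l$. Since $\iint(G-G_-)=O(1/M)$, we obtain $\sum_{\Gamma'}G_-=MI+O(1)$. By \eqref{eq:der}, the points outside $U$ contribute only $O(MLe^{-3L})=O(1)$ to this sum.

\emph{Narrow neurons.} It remains to bound the sum of $G$ over points with $l_0\le u\le4L$. Let $Z_0=0$ and $Z_{j+1}=e^{Z_j}$. The points with $u-l_0\in[Z_j,Z_{j+1})$ have $t$-coordinates separated by $1/(\sqrt8MZ_{j+1})$. At these points, $G\le C\exp(-MZ_{j+1}|t|)$. Each such block thus contributes $O(1)$, and there are $O(\log^*(1/\delta))$ blocks.

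It follows that $|F-\chi|\le C\log^*(1/\delta)/M$ on $\Omega_\delta$. Take $M=C\epsilon^{-1}\log^*(1/\delta)$, which is at most $\delta^{-2}$ for small $\delta$. \hfill\IEEEQED

\section*{Proof of Theorem~\ref{thm:even}}

Use \eqref{eq:phi} with $\alpha=\delta^3$ and $\beta=\delta^{-3}$, so that $\Lambda=12L/\pi$. Let $u_1,\dots,u_{r-1}$ be independent with density $2\varphi/\Lambda$ on $(0,\infty)$. The density of $\log u_k$ is at most $2/\Lambda$. Put $z=(u_1x_1,\dots,u_{r-1}x_{r-1},x_r)$ and
\[
G_w(z)=\sum_{\sigma\in\{\pm1\}^r}\chi(\sigma)\log\big(\alpha^2+w^2|z|^2+(\sigma^Tz)^2\big).
\]
As a function of $x$, $G_0$ is a sum of $2^r$ neurons with activation $\log(1+t^2)$. It is odd in each $x_k$, so assume $x\in[\delta,1]^r$.

\emph{Mean.} Since $r-1$ is odd, the Fourier computation of Lemma~\ref{lem:proj} shows that the image of $\prod_{k<r}\varphi(u_k)\,du$ under $u\mapsto\sum_{k<r}u_kx_k$ has density
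\[
\pm\sum_{I\subset[1:r-1]}(-1)^{|I|}\tilde P_{\alpha_I},\qquad\alpha_I=\beta\sum_{k\in I}x_k+\alpha\sum_{k\notin I,\,k<r}x_k.
\]
The sign depends only on $r$. We also have
\[
\int\log\big(\alpha^2+(t+v)^2\big)(\tilde P_a-\tilde P_b)(t)\,dt=2\arctan\frac v{a+\alpha}-2\arctan\frac v{b+\alpha},
\]
because both sides vanish at $v=0$ and have derivative $2\pi(P_{a+\alpha}-P_{b+\alpha})(v)$. Now $\alpha_\emptyset\le r\delta^3$, while $\alpha_I\ge\delta^{-2}$ for $I\neq\emptyset$. Hence
\[
\E G_0=\pm(2/\Lambda)^{r-1}\big(2\pi+O(\delta^2)\big).
\]
Take $J=\lceil C\epsilon^{-1}L^r\rceil\le L^{r+1}$ independent samples of $u$, and put $M=J(2/\Lambda)^{r-1}=O(L^{3/2})$. We show that, with positive probability,
\begin{equation}\label{eq:dev}
\Big|\sum_{\text{samples}}G_0-J\,\E G_0\Big|\le C'L\qquad\text{for all }x\in[\delta,1]^r,
\end{equation}
where $C'$ depends only on $r$. Dividing the sum by $\pm2\pi M$ then proves the theorem. Set $w=L^{-8r}$.

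\emph{The smoothed sum.} For any $k$, pairing the sign vectors that differ in coordinate $k$ gives
\[
|G_w(z)|\le\sum_\sigma\left|\log\left|\frac{v_\sigma+z_k}{v_\sigma-z_k}\right|\right|,\qquad v_\sigma=\sum_{i\ne k}\sigma_iz_i.
\]
Let $\bar G$ be the minimum of these bounds over $k$. It is homogeneous of degree 0. Consider a unit cube in the coordinates $\log z$ with corner $\mathbf n\in\mathbb Z^r$, and choose $k\ne l$ with $n_k$ minimal and $n_l$ maximal. Integrating first in $z_l$ shows that the integral of $\bar G^2$ over the cube is at most $Ce^{n_k-n_l}$. These bounds are summable over $\mathbf n$ with $n_r=0$. By homogeneity and the density bound, $J\,\E G_w^2\le CM$.

Moreover, $|G_w|\le C\log L$, and $G_w$ is $(C/w)$-Lipschitz in $\log x$. By Bernstein's inequality, the sum of $G_w$ at a fixed $x$ deviates from its mean by more than $L$ with probability at most $2e^{-\kappa\sqrt L}$. A net of mesh $w/J$ in $\log x$ has $L^{O(1)}$ points. So, with probability $1-o(1)$, the deviation is at most $2L$ for all $x$.

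\emph{Removing the smoothing.} Call a sample \emph{bad} for $x$ if $|\sigma^Tz|<\sqrt w\,|z|$ for some $\sigma$. If it is not bad, then $|G_w-G_0|\le2^rw$. In all cases, $|G_w-G_0|\le2^r\log(1+|z|^2/\alpha^2)$. The last bound has second moment $O(L^2)$. It is also $O(L)$ for all samples and all $x$ with probability $1-o(1)$, since $\mathbb P(u_k>\delta^{-4})\le\delta^2$.

The event $|\sigma^Tz|<C\sqrt w\,|z|$ has probability $O(\sqrt w)$. Indeed, it forces two coordinates of $z$ to be comparable to $|z|$, and one of them has index $l<r$. Given the other coordinates, it then confines $\log u_l$ to an interval of length $O(\sqrt w)$. By the Cauchy--Schwarz inequality, $J\,\E|G_w-G_0|\le CJLw^{1/4}=O(1)$.

Finally, take a net of mesh $\sqrt w$ in $\log x$. A sample that is bad for $x$ satisfies the preceding event at the nearest net point. The probability that some $x$ has $2r$ bad samples is therefore at most
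\[
(CL/\sqrt w)^r(CJ\sqrt w)^{2r}=O(L^{3r-2r^2})=o(1).
\]
Thus, with probability $1-o(1)$, the sum of $|G_w-G_0|$ is $O(L)$ for every $x$. This proves \eqref{eq:dev}. \hfill\IEEEQED

\end{document}
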